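\documentclass[10pt,a4paper]{article}
\usepackage[british]{babel}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\kbar}{\overline{\kappa}}
\newcommand{\mubar}{\overline{\mu}}
\newcommand{\kmdc}{\kappa_{\mathrm{mdc}}}
\newcommand{\kumh}{\kappa_{\mathrm{umh}}}

\title{\bf A short proof of eventual inactivity and superlinear convergence\\ for trust-region radius updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rieussec and Bastin proved that, near a minimiser with positive definite Hessian, the trust-region constraint eventually becomes inactive and the iterates converge superlinearly. Their result covers every radius rule with two structural properties and, by a separate argument, the gradient-scaled rules.

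We derive the whole result from one elementary lemma. The proof needs neither Powell's theorem on the summability of the steps nor the geometric ceiling of Fan and Yuan on the multiplier, since a bound of the step by the gradient does the work of both. For the retrospective rules it also removes the hypotheses of a Lipschitz Hessian, a quadratic model decrease and positive definite models.

We then give shorter proofs of two companion results: the necessity of the side conditions on the criticality-anchored rules, and the summability $\sum_k\Delta_k^2/M_k<+\infty$ of their radii.
\end{abstract}

\noindent Unconstrained optimisation $\cdot$ Trust-region methods $\cdot$ Radius update rules $\cdot$ Superlinear convergence

\section{Introduction}

A trust-region method for $\min_{x\in\mathbb{R}^n}f(x)$ computes each step by approximately minimising a quadratic model over a ball. It attains the speed of a quasi-Newton iteration once the ball stops cutting the steps short. Whether this happens depends on how the radius is updated, and the question is delicate for rules whose radius tends to zero together with the step.

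\medskip\noindent\textbf{The inactivity problem.}
Rieussec and Bastin~\cite{RB} answer the question for six mechanisms. Their Theorem~7.5 obtains eventual inactivity from two properties of the rule, and their Propositions~7.7 and~7.8 check these for four of the mechanisms. Theorem~7.10, Corollary~7.12 and Theorem~7.13 treat the two gradient-scaled mechanisms, and Theorem~7.17 deduces the superlinear rate. We take these statements together as the main theorem of~\cite{RB}.

\medskip\noindent\textbf{Contributions and outline.}
Section~\ref{sec:background} fixes the setting. Section~\ref{sec:main} proves all the statements just listed, with the same or weaker hypotheses. Its only tools are Taylor's formula and the Cauchy--Schwarz inequality. Sections~\ref{sec:necessity} and~\ref{sec:radius} are independent of that proof and shorten the arguments for two companion results. We do not revisit the second-order theory of~\cite{RB}, whose convergence and complexity theorems are presented there as restatements of earlier work.

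\medskip\noindent\textbf{What is new here.}
The proof in~\cite{RB} has two substantial inputs. One is Powell's theorem~\cite{Powell} that the steps $s_k$ are summable. The other, needed for the uncapped gradient-scaled rules, is a ceiling on the multiplier obtained by comparing function values under local strong convexity~\cite{FanYuan,FanPanSong}. We observe that both can be replaced by the bound $\norm{s_k}\le\kbar\norm{\nabla f(x_k)}$, which the argument needs in any case. Capped and uncapped rules then share one proof. We also compare the actual, predicted and retrospective reductions with a single quadratic, built from the Hessian at the minimiser. This shortens the retrospective analysis to one line and makes an equivalence theorem for quasi-Newton conditions unnecessary. Table~\ref{tab:comparison} lists the replacements.

\medskip\noindent\textbf{Relation to existing work.}
The ingredients we keep are known. The step bound and the convergence of the acceptance ratio are classical; see~\cite[\S6.5]{CGT} and~\cite[Lem.~4.6, Thm.~4.8]{RB}. The estimate of the gradient after an interior step goes back to Dennis and Mor\'e~\cite{DM} and to Dembo, Eisenstat and Steihaug~\cite{DES}. The two structural properties are those of~\cite{RB}. So is the plan of showing that inactivity first occurs and then persists, which builds on Steihaug~\cite{Steihaug}, and so is the remark that a capped multiplier climbs to its cap. For the classical radius update with exact Hessians, Sirotenko~\cite{Sirotenko} gives a recent local analysis.

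\section{Background and standing assumptions}\label{sec:background}

\subsection{The iteration}

Fix $0\le\eta\le\eta_1\le\eta_2<1$ and $0<\gamma_1\le\gamma_2<1<\gamma_3$. At iteration $k$, put $g_k=\nabla f(x_k)$ and
\[
 m_k(s)=f(x_k)+g_k^\top s+\tfrac12 s^\top H_ks ,
\]
with $H_k$ symmetric. The method computes a step with $\norm{s_k}\le\Delta_k$ and forms the ratio
\[
 \rho_k=\frac{f(x_k)-f(x_k+s_k)}{p_k},\qquad p_k=m_k(0)-m_k(s_k).
\]
It sets $x_{k+1}=x_k+s_k$ if $\rho_k\ge\eta$, and $x_{k+1}=x_k$ otherwise. We consider runs that do not terminate, so $p_k>0$ and $s_k\neq0$. Iteration $k$ is \emph{active} if $\norm{s_k}=\Delta_k$ and \emph{inactive} otherwise.

The following five hypotheses are the standing assumptions of Section~\ref{sec:main}. They are those of~\cite[\S7]{RB}, and we keep the labels used there.
\begin{description}
\item[Assumption f.Pd.] The iterates converge to a point $x^*$ with $\nabla f(x^*)=0$. The function $f$ is $C^2$ near $x^*$, and the smallest eigenvalue $\lambda$ of $A=\nabla^2f(x^*)$ is positive.
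\item[Assumption m.Umh.] $\norm{H_k}\le\kumh$ for all $k$.
\item[Assumption a.Cd.] For some $\kmdc>0$ and all $k$,
$\;p_k\ge\frac12\kmdc\norm{g_k}\min\{\norm{g_k}/\norm{H_k},\,\Delta_k\}$.
\item[Assumption H.Hs.] $(H_k-\nabla^2f(x_k))s_k=o(\norm{s_k})$.
\item[Condition C.SubIn.] At inactive iterations $\norm{g_k+H_ks_k}\le\xi_k\norm{g_k}$, where $\xi_k\to0$.
\end{description}
After an accepted step, the retrospective rules also use the ratio
\[
 \widetilde\rho_{k+1}=\frac{f(x_k)-f(x_{k+1})}{m_{k+1}(-s_k)-m_{k+1}(0)}
\]
and a threshold $\widetilde\eta_2<1$. For these rules only, as in~\cite{RB}, we add one hypothesis.
\begin{description}
\item[Assumption H.Rd.] $(H_{k+1}-\nabla^2f(x_{k+1}))s_k=o(\norm{s_k})$.
\end{description}

\subsection{The update mechanisms}\label{subsec:rules}

Let $\zeta>0$ and $\mubar\in(0,+\infty]$. The criticality measure $\omega_k$ is either $\norm{g_k}$ or $\max\{\norm{g_k},-\lambda_{\min}(H_k)\}$. The gradient-scaled rules R-grad and R-gRTR set $\Delta_k=\mu_k\omega_k$ with $0<\mu_k\le\mubar$, and are \emph{uncapped} when $\mubar=+\infty$.

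Section~\ref{sec:main} uses only what each rule does when $\rho_k\ge\eta_2$ and, for the retrospective rules R-RTR and R-gRTR, $\widetilde\rho_{k+1}\ge\widetilde\eta_2$ as well. On such an iteration the rules of~\cite{RB} guarantee the following.
\begin{center}
\begin{tabular}{@{}ll@{}}
\toprule
Mechanism & Guarantee\\
\midrule
R-delta, R-RTR & $\Delta_{k+1}\ge\Delta_k$\\
R-step & $\Delta_{k+1}\ge\norm{s_k}$\\
R-DFO & $\Delta_{k+1}\ge\gamma_2\Delta_k$, and $\Delta_{k+1}\ge\Delta_k$ if $\Delta_k\le\zeta\omega_k$\\
R-grad, R-gRTR & $\mu_{k+1}\ge\mu_k$, and $\mu_{k+1}\ge\min\{\gamma_3\mu_k,\mubar\}$ if $\norm{s_k}>\frac12\Delta_k$\\
\bottomrule
\end{tabular}
\end{center}
Sections~\ref{sec:necessity} and~\ref{sec:radius} take $\omega_k=\norm{g_k}$ and use the upper bounds that two of the rules satisfy at every iteration:
\begin{align}
 \text{R-DFO:}\quad&\Delta_{k+1}\le\gamma_3\Delta_k\ \text{ if }\rho_k\ge\eta_1\text{ and }\Delta_k\le\zeta\norm{g_k},
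 &&\Delta_{k+1}\le\gamma_2\Delta_k\ \text{ otherwise};\label{eq:dfo}\\
 \text{R-grad:}\quad&\mu_{k+1}\le\gamma_3\mu_k\ \text{ if }\rho_k\ge\eta_1,
 &&\mu_{k+1}\le\gamma_2\mu_k\ \text{ otherwise}.\label{eq:grad}
\end{align}

\section{Inactivity of the constraint and superlinear convergence}\label{sec:main}

\subsection{Estimates independent of the radius rule}

\begin{lemma}[Local estimates]\label{lem:local}
Under the standing assumptions:
\begin{enumerate}[(i)]
\item $\limsup_k\norm{s_k}/\norm{g_k}\le2/\lambda$, and hence $s_k\to0$;
\item $\rho_k\to1$, and under H.Rd also $\widetilde\rho_{k+1}\to1$;
\item $g_{k+1}=o(\norm{s_k})$ along the inactive iterations.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $q_k=-g_k^\top s_k-\frac12s_k^\top As_k$. Since $\nabla^2f(x_k)\to A$, Assumption H.Hs gives
\begin{equation}\label{eq:model}
 H_ks_k=As_k+o(\norm{s_k}),\qquad p_k=q_k+o(\norm{s_k}^2).
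\end{equation}

\emph{(i).} By~\eqref{eq:model}, $0<p_k\le\norm{g_k}\norm{s_k}-(\lambda/2-o(1))\norm{s_k}^2$. Divide by $\norm{s_k}$, and note that $g_k\to0$.

\emph{(ii).} Both ends of the segment $[x_k,x_k+s_k]$ now tend to $x^*$, so Taylor's formula gives
\begin{equation}\label{eq:taylor}
 \nabla f(x_k+s_k)=g_k+As_k+o(\norm{s_k}),\qquad f(x_k)-f(x_k+s_k)=q_k+o(\norm{s_k}^2).
\end{equation}
For large $k$ we have $\norm{g_k}\ge\lambda\norm{s_k}/3$ by~(i). With $\Delta_k\ge\norm{s_k}$ and $\norm{H_k}\le\kumh$, Assumption a.Cd yields $p_k\ge c\norm{s_k}^2$ for a constant $c>0$. Every quantity of the form $q_k+o(\norm{s_k}^2)$ therefore equals $(1+o(1))p_k$. Thus $\rho_k\to1$, and $x_{k+1}=x_k+s_k$ for large $k$. Under H.Rd we have $H_{k+1}s_k=As_k+o(\norm{s_k})$, so by~\eqref{eq:taylor} the denominator of $\widetilde\rho_{k+1}$ has the same form,
\begin{equation}\label{eq:retro}
 m_{k+1}(-s_k)-m_{k+1}(0)=-g_{k+1}^\top s_k+\tfrac12s_k^\top H_{k+1}s_k=q_k+o(\norm{s_k}^2),
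\end{equation}
and $\widetilde\rho_{k+1}\to1$.

\emph{(iii).} At an inactive iteration C.SubIn gives $(1-\xi_k)\norm{g_k}\le\norm{H_ks_k}\le\kumh\norm{s_k}$. Hence $\xi_k\norm{g_k}=o(\norm{s_k})$, and so
\begin{equation}\label{eq:residual}
 g_k+H_ks_k=o(\norm{s_k}).
\end{equation}
By~\eqref{eq:model} and~\eqref{eq:taylor}, the left-hand side differs from $g_{k+1}$ by $o(\norm{s_k})$.
\end{proof}

From now on $\kbar$ is \emph{any} constant such that
\begin{equation}\label{eq:step}
 \norm{s_k}\le\kbar\norm{g_k}\qquad\text{for all large }k.
\end{equation}
This is the meaning of $\kbar$ in Condition C.Sg of~\cite{RB}. By Lemma~\ref{lem:local}(i), every $\kbar>2/\lambda$ qualifies.

\subsection{The main theorem}

Each property below is required only at the sufficiently large $k$ with $\rho_k\ge\eta_2$. The first two are Properties~7.3 and~7.4 of~\cite{RB}. The third concerns rules of the form $\Delta_k=\mu_k\omega_k$ with $0<\mu_k\le\mubar$.
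\begin{description}
\item[Property P1.] $\Delta_{k+1}\ge\Delta_k$ if iteration $k$ is active.
\item[Property P2.] $\Delta_{k+1}\ge\gamma_1\norm{s_k}$.
\item[Property P3.] $\mu_{k+1}\ge\mu_k$, and $\mu_{k+1}\ge\min\{\gamma_3\mu_k,\mubar\}$ if $\norm{s_k}>\frac12\Delta_k$.
\end{description}

\begin{theorem}[Inactivity and rate]\label{thm:main}
Let the standing assumptions hold.
\begin{enumerate}[(a)]
\item Under P1 and P2, all but finitely many iterations are inactive.
\item The same is true under P3 with $\mubar>\kbar$. If $\mubar=+\infty$, then $\norm{s_k}\le\frac12\Delta_k$ for all large $k$.
\item For any mechanism, if all but finitely many iterations are inactive, then
\[
 \lim_{k\to\infty}\frac{\norm{x_{k+1}-x^*}}{\norm{x_k-x^*}}=0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:local}(ii), the properties apply at every large $k$.

\emph{(a).} If $k$ is large and inactive, then~\eqref{eq:step}, Lemma~\ref{lem:local}(iii) and P2 give
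\[
 \norm{s_{k+1}}\le\kbar\norm{g_{k+1}}<\gamma_1\norm{s_k}\le\Delta_{k+1},
\]
so $k+1$ is inactive too. Such a $k$ exists. Otherwise P1 would make the positive sequence $\norm{s_k}=\Delta_k$ eventually non-decreasing, whereas $s_k\to0$.

\emph{(b).} Since $\Delta_k\ge\mu_k\norm{g_k}$, the bound~\eqref{eq:step} gives, for large $k$,
\begin{equation}\label{eq:fraction}
 \norm{s_k}/\Delta_k\le\kbar/\mu_k .
\end{equation}
If $\norm{s_k}>\frac12\Delta_k$ only finitely often, both claims hold. If it happens infinitely often, P3 forces $\mu_k\to\mubar$, so $\limsup_k\norm{s_k}/\Delta_k\le\kbar/\mubar<1$. For $\mubar=+\infty$ this upper limit is $0$, so the second case cannot occur.

\emph{(c).} Lemma~\ref{lem:local}(iii) and~\eqref{eq:step} give $\norm{g_{k+1}}/\norm{g_k}\to0$. Moreover $g_k=A(x_k-x^*)+o(\norm{x_k-x^*})$ with $A$ invertible, so $\norm{g_k}$ and $\norm{x_k-x^*}$ eventually agree up to constant factors.
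\end{proof}

\subsection{Verification for the six mechanisms}

\begin{corollary}\label{cor:rules}
Under the standing assumptions, the constraint is eventually inactive and $x_k\to x^*$ superlinearly for each of the following rules:
\begin{enumerate}[(i)]
\item R-delta and R-step, and R-RTR under H.Rd;
\item R-DFO with $\zeta>\kbar$;
\item R-grad, and R-gRTR under H.Rd, either uncapped or with $\mubar>\kbar$.
\end{enumerate}
For the uncapped rules, $\norm{s_k}\le\frac12\Delta_k$ for all large $k$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:local}(ii), the guarantees of Section~\ref{subsec:rules} hold at every large $k$. The rules in~(i) satisfy $\Delta_{k+1}\ge\norm{s_k}$, which implies P1 and P2. For R-DFO, P2 follows from $\gamma_2\Delta_k\ge\gamma_1\norm{s_k}$, and P1 holds because an active iteration has $\Delta_k=\norm{s_k}\le\kbar\norm{g_k}\le\zeta\omega_k$. The guarantee for the rules in~(iii) is P3. Theorem~\ref{thm:main} now applies in each case.
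\end{proof}

This completes the proof of the main theorem of~\cite{RB}.

\subsection{Summary of the comparison}

\begin{table}[ht]
\centering\small
\caption{Ingredients of the proof in~\cite{RB}, and what replaces them.}\label{tab:comparison}
\begin{tabular}{@{}lll@{}}
\toprule
Ingredient in~\cite{RB} & Needed for & Replacement\\
\midrule
Powell's summability theorem (Thm.~4.5) & $s_k\to0$ & the step bound\\
Geometric ceiling on $\mu_k$ (Prop.~4.1, Lem.~7.9) & uncapped rules & the step bound, as~\eqref{eq:fraction}\\
Lipschitz analysis of two models (Lem.~7.6) & $\widetilde\rho_{k+1}\to1$ & equation~\eqref{eq:retro}\\
Equivalence and contraction (Thm.~D.1, Prop.~7.2) & persistence, rate & Lemma~\ref{lem:local}(iii)\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[Hypotheses removed]
For both retrospective rules,~\cite{RB} assumes that $\nabla^2f$ is Lipschitz and that $p_k\ge c\norm{s_k}^2$. We do not use the first hypothesis, and the second is derived in Lemma~\ref{lem:local}. The gradient-scaled rules with the second-order measure are handled in~\cite{RB} by requiring $H_k\succ0$ eventually, so that $\omega_k=\norm{g_k}$. Here $\omega_k\ge\norm{g_k}$ is enough.
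\end{remark}

\begin{remark}[Other forms of consistency]
The rate theorem of~\cite{RB} assumes eventual inactivity and $g_k+\nabla^2f(x_k)s_k=o(\norm{s_k})$. Subtracting this from~\eqref{eq:residual}, whose proof does not use H.Hs, gives H.Hs. That paper also uses the form $\nabla f(x_k+s_k)-g_k-H_ks_k=o(\norm{s_k})$ together with $s_k\to0$, and then H.Hs follows from~\eqref{eq:taylor}. Both formulations are therefore covered.
\end{remark}

\begin{remark}[Constants]
By~\eqref{eq:fraction}, a late expansion of the multiplier requires $\mu_k<2\kbar$. This ceiling can be taken arbitrarily close to $4/\lambda$. Unlike that of~\cite[Lem.~7.9]{RB}, it does not involve the largest eigenvalue of $A$.

If the subproblem is solved exactly, then $t=1$ minimises $m_k(ts_k)$ on $[0,1]$, so $s_k^\top H_ks_k\le-g_k^\top s_k$. By~\eqref{eq:model}, every $\kbar>1/\lambda$ then satisfies~\eqref{eq:step}. Thus $\mubar>1/\lambda$ suffices in any dimension, which matches the one-dimensional threshold of~\cite{RB,RBnum}.
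\end{remark}

\section{Necessity of the side conditions}\label{sec:necessity}

The conditions on $\zeta$ and $\mubar$ cannot be dropped~\cite[Thms.~7.15, 7.16]{RB}. For R-DFO the proof there follows a fractional-linear recursion for $\Delta_k/|g_k|$. We use the same invariant region, but check its invariance by a linear inequality.

\begin{proposition}[Below the threshold]\label{prop:trap}
Let $n=1$ and $f'(y)=0$, and let $f$ be $C^2$ with $0<f''\le a$ on $N=[y-r,y+r]$. Take $H_k=f''(x_k)$ and solve the subproblem exactly.
\begin{enumerate}[(i)]
\item Under R-grad, if $x_k\to y$ and $\mubar f''(y)<1$, then all but finitely many iterations are active.
\item Under R-DFO with $a\zeta(\gamma_3+1-\gamma_2)\le1-\gamma_2$, suppose that at some iteration
\begin{equation}\label{eq:trap}
 x_k\in N\qquad\text{and}\qquad a\Delta_k\le(1-\gamma_2)|g_k| .
\end{equation}
Then this iteration and all later ones satisfy~\eqref{eq:trap} and are active.
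\end{enumerate}
\end{proposition}

\begin{proof}
For $x_k\in N$, the step points towards $y$ and has length $\min\{\Delta_k,|g_k|/f''(x_k)\}$. In~(i), $\Delta_k\le\mubar|g_k|<|g_k|/f''(x_k)$ for large $k$, which is the claim.

In~(ii), condition~\eqref{eq:trap} gives $\Delta_k<|g_k|/a\le\min\{|g_k|/f''(x_k),\,|x_k-y|\}$. The iteration is therefore active and the step stops short of $y$. Whether or not it is accepted, $x_{k+1}\in N$ and $|g_{k+1}|\ge|g_k|-a\Delta_k$. To obtain~\eqref{eq:trap} at $k+1$, it is then enough that
\[
 a\Delta_{k+1}+(1-\gamma_2)a\Delta_k\le(1-\gamma_2)|g_k| .
\]
The left-hand side is at most $a(\gamma_3+1-\gamma_2)\zeta|g_k|$ in the first case of~\eqref{eq:dfo}, and at most $a\Delta_k$ in the second. Both bounds are at most $(1-\gamma_2)|g_k|$.
\end{proof}

The example of~\cite{RB} is $f(x)=\sin(x)/x=\int_0^1\cos(tx)\,dt$, for which $|f|\le1$ and $|f''|\le\frac13$. For $j\ge1$, this function is negative on $((2j-1)\pi,2j\pi)$ and vanishes at both ends, so it has a local minimiser $y_j$ in that interval. Differentiating $xf(x)=\sin x$ twice gives $xf''+2f'=-xf$, whence
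\[
 0<f''(y_j)=-f(y_j)\le1/y_j\longrightarrow0 .
\]
Any fixed $\zeta$ and any finite $\mubar$ thus lie below the thresholds of Proposition~\ref{prop:trap} at $y_j$, for $j$ large and $r$ small.

\section{Asymptotic behaviour of the radius}\label{sec:radius}

Propositions~3.1 and~3.2 of~\cite{RB} prove $\sum_k\Delta_k^2/M_k<+\infty$ for R-DFO and for capped R-grad, extending a result of Gratton, Royer, Vicente and Zhang~\cite{GRVZ}. Each proof splits the run into blocks, and the second also needs a lower bound on $\mu_k$. One recurrence covers both rules without either device. It is a deterministic, weighted form of the potential $\nu f(x_k)+(1-\nu)\Delta_k^2$ used by Chen, Menickelly and Scheinberg~\cite{CMS}. Convergence of the iterates is not assumed in this section.

\begin{proposition}[Summability]
Let $f$ be bounded below with $L$-Lipschitz gradient, let a.Cd hold, and let $\norm{H_k}\le M_k$ with $\{M_k\}$ positive and non-decreasing. Use either R-DFO with $\eta_1>0$, or R-grad with $\eta>0$ and $\mubar<+\infty$. Then
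\[
 \sum_{k}\Delta_k^2/M_k<+\infty .
\]
In particular $\liminf_k\Delta_k=0$ if $\sum_k1/M_k=+\infty$, and $\sum_k\Delta_k^2<+\infty$ under m.Umh.
\end{proposition}

The condition $\eta_1>0$ is implicit in~\cite[Prop.~3.1]{RB}, whose proof divides by a multiple of $\eta_1$.

\begin{proof}
There are positive constants $\sigma\ge\eta$, $b$ and $\Gamma$ such that every iteration satisfies either $\Delta_{k+1}\le\gamma_2\Delta_k$ or
\begin{equation}\label{eq:paid}
 \rho_k\ge\sigma,\qquad\Delta_k\le b\norm{g_k},\qquad\Delta_{k+1}\le\Gamma\Delta_k .
\end{equation}
For R-DFO this is~\eqref{eq:dfo}, with $(\sigma,b,\Gamma)=(\eta_1,\zeta,\gamma_3)$. For R-grad it follows from~\eqref{eq:grad}, with $(\sigma,b,\Gamma)=(\eta,\mubar,\gamma_3(1+L\mubar))$. Indeed, a rejected step has $\rho_k<\eta_1$ and $g_{k+1}=g_k$, while an accepted one has $\norm{g_{k+1}}\le\norm{g_k}+L\Delta_k\le(1+L\mubar)\norm{g_k}$.

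Put $d_k=\Delta_k^2/M_k$. Under~\eqref{eq:paid}, Assumption a.Cd gives $f(x_k)-f(x_{k+1})\ge c\,d_k$ with $c=\sigma\kmdc\min\{1,bM_0\}/(2b^2)$. Since $M_{k+1}\ge M_k$ and $f(x_{k+1})\le f(x_k)$, both kinds of iteration satisfy
\[
 d_{k+1}\le\gamma_2^2\,d_k+\frac{\Gamma^2}{c}\bigl(f(x_k)-f(x_{k+1})\bigr).
\]
Summing over $k<K$ yields, for every $K$,
\[
 (1-\gamma_2^2)\sum_{k=0}^{K}d_k\le d_0+\frac{\Gamma^2}{c}\bigl(f(x_0)-\inf f\bigr).
\]
This proves the summability. If $\liminf_k\Delta_k>0$, it forces $\sum_k1/M_k<+\infty$. Under m.Umh we may take $M_k=\kumh$.
\end{proof}

\section{Conclusion}

Eventual inactivity and the superlinear rate follow, for all six mechanisms, from three local facts: the step is bounded by the gradient, the acceptance ratios tend to one, and an interior step leaves a gradient that is negligible compared with that step. Each comes from freezing the Hessian at the minimiser. Summability of the steps and boundedness of the R-grad multiplier, on which the earlier proof relied, are now consequences of the theorem.

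\end{document}
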